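# Longest Survivor at the VC Dimension: Tight Bounds over All Conservative Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The LongSurvivor reduction turns a strongly conservative learner with mistake bound $M$ into a PAC learner. Gretta and Price [GP23] showed that it uses $O(F(M))$ samples, where $F(x)=\frac x\varepsilon\cdot\frac{\log(x/\delta)}{\log(x/\log\frac1\delta)}$, and that this is tight for the worst learner. We determine what happens for the best deterministic learner.

Consider any binary class on a countable domain, with VC dimension $d\ge2$ and finite Littlestone dimension $L$. We construct a strongly conservative learner, not necessarily efficient, that makes $O(L)$ mistakes and for which LongSurvivor uses only $O(F(d))$ samples when $\delta\ge e^{-d}$. For $\delta\ge d^{-O(1)}$, one learner is therefore optimal up to constants in both models.

We prove two lower bounds for sufficiently small $\varepsilon$ and $\delta\le1/100$. Every deterministic strongly conservative learner needs $\Omega(F(d))$ samples. Moreover, some loss in the mistake bound is unavoidable: on a class of VC dimension 1, every such learner with at most $L+r$ mistakes, $r\le L/2$, needs $\Omega(\frac{L}{(r+1)\varepsilon})$ samples.

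## 1 Introduction

Mistake-bounded learning and PAC learning are governed by different parameters. The best mistake bound for a class is its Littlestone dimension $L$ [Lit88]. The best PAC sample complexity is $\Theta(\frac1\varepsilon(d+\log\frac1\delta))$, where $d$ is its VC dimension [EHKV89; Han16]. We always have $d\le L$, and the gap can be arbitrarily large.

The simplest link between the two models is the LongSurvivor reduction [KLPV87; Ang88]. It takes a *strongly conservative* learner, meaning one whose state changes only when it errs, and feeds it random samples. It returns the current hypothesis as soon as $k$ consecutive predictions are correct. We call $k$ the *patience*. Write
$$\lambda:=\log\frac1\delta,\qquad F(x):=\frac x\varepsilon\cdot\frac{\log(x/\delta)}{\max(1,\log(x/\lambda))}.$$
Gretta and Price [GP23] proved that $O(F(M))$ samples suffice for any learner with mistake bound $M$. They also designed a learner for which this many are needed.

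Since $M\ge L$, their theorem cannot give fewer than order $L/\varepsilon$ samples, even when $d=1$. Can a better choice of learner close this gap? The obstacle is that a strongly conservative learner retains only its mistakes. With mistake bound $O(L)$, it retains $O(L)$ samples however small $\varepsilon$ is. It does not even know how long any of its hypotheses survived.

**Our Results.** We show that, for the best learner, $M$ can be replaced by $d$ and by nothing asymptotically smaller. Throughout, classes are binary, domains are countable, $1\le L<\infty$, and *learner* means a deterministic strongly conservative learner.

| Source | Learner | Mistake bound | Samples used by LongSurvivor |
|---|---|---|---|
| [GP23] | every learner | $M$ | $O(F(M))$ |
| [GP23] | one learner, on one problem | $M$ | $\Omega(F(M))$ |
| Theorem 1.1 | one learner, for every class | $O(L)$ | $O(F(d))$ |
| Theorem 1.2 | every learner, for every class | any | $\Omega(F(d))$ |
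| Theorem 1.3 | every learner, for a class with $d=1$ | $L+r$ | $\Omega(\frac L{(r+1)\varepsilon})$ |

*Table 1: How the sample complexity depends on the learner. The parameter ranges are given in the theorems.*

**Theorem 1.1.** *Let $\mathcal H$ have Littlestone dimension $L$ and VC dimension at most $d$. There is a learner, depending only on $\mathcal H$ and $d$, with mistake bound $O(L)$ and the following property. For all $\varepsilon\in(0,1)$ and $e^{-d}\le\delta\le\frac12$, LongSurvivor with patience $\Theta(\frac1\varepsilon\log\frac d\delta)$ is an $(\varepsilon,\delta)$-PAC learner using $O(F(d))$ samples.*

For $\delta\ge d^{-O(1)}$ this is $O(d/\varepsilon)$, which is optimal among all PAC algorithms. The learner is improper, and we make no claim about its running time.

The next theorem extends the lower bound of [GP23] from one specially designed learner to all learners.

**Theorem 1.2.** *Let $\mathcal H$ have VC dimension $d\ge2$ and Littlestone dimension $L$. Take any learner for $\mathcal H$ with mistake bound $M$, and let $\delta\le\frac1{100}$ and $\varepsilon\le\frac1{50M}$. Whatever its patience, LongSurvivor needs*
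$$\Omega\left(F(d)+\frac\lambda\varepsilon\min\Big(L,\frac\lambda{\log\lambda}\Big)\right)$$
*samples to be an $(\varepsilon,\delta)$-PAC learner. For patience at least $\frac1\varepsilon\log\frac d\delta$, which includes the usual choice, it suffices that $\varepsilon\le\frac1{50}$.*

Thus, for small $\varepsilon$ and $e^{-d}\le\delta\le\frac1{100}$, the best learner for each class uses $\Theta(F(d))$ samples.

For $\delta<e^{-d}$, we can apply Theorem 1.1 with $\lceil\lambda\rceil$ in place of $d$. LongSurvivor always halts within $(M+1)k$ samples, so this gives $O(\frac\lambda\varepsilon\min(L,\lambda))$. That is within a factor $O(\log\lambda)$ of Theorem 1.2.

Finally, the mistake bound in Theorem 1.1 cannot be improved to $(1+o(1))L$.

**Theorem 1.3.** *For every $L$ there is a finite class with VC dimension 1 and Littlestone dimension $L$ for which the following holds. Let a learner have mistake bound $L+r$, where $0\le r\le L/2$, and let $\varepsilon\le(48L)^{-2L-2}$. Then for some target and distribution, with probability at least $\frac12$, every hypothesis held during the first $\frac L{16(r+1)\varepsilon}$ samples has error greater than $\varepsilon$. For $r=0$, it suffices that $\varepsilon\le\frac1{2L}$.*

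In particular, the conservative form of Littlestone's Standard Optimal Algorithm can need $\Omega(L/\varepsilon)$ samples when $d=1$. This applies to every reduction that feeds the learner the samples in order and returns one of its hypotheses.

### 1.1 Related Work

The reductions of [Lit89; SG95; HK21] use $O(\frac1\varepsilon(M+\lambda))$ samples. Like the bound of [GP23], these guarantees scale with the mistake bound. For intersection-closed classes, the closure algorithm is strongly conservative and is an optimal PAC learner [Dar15]. However, its mistake bound is exponential in $L$ already for thresholds.

On random samples, a strongly conservative learner is in effect asking equivalence queries and receiving random counterexamples. Work in that model [AD17; GU21; BLMMN26] bounds the number of counterexamples. For example, [GU21] reaches error $\varepsilon$ with $d\cdot\mathrm{polylog}(1/\varepsilon)$ of them. We need to bound the time spent waiting for counterexamples, while keeping a worst-case mistake bound independent of $\varepsilon$.

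Our construction borrows several ideas. Hanneke, Livni and Moran [HLM21] showed that majority votes of concepts achieve $O(L)$ mistakes, and Lemma 4.1 is a version-space form of their result. Three-way votes come from [Sch90; Sim15], and we use Hanneke's learner [Han16] as a subroutine. Contests between an incumbent and its challengers appear in streaming bandit algorithms [AW20]. The split into good and bad hypotheses in Lemma 4.4 is the central idea of [GP23].

## 2 Notation

We identify the domain with a subset of $\mathbb N$. The target is $h^*\in\mathcal H$ and the distribution is $\mathcal D$. We write $E(h)=\{x:h(x)\ne h^*(x)\}$, so the error of $h$ is $\mathcal D(E(h))$. LongSurvivor is an *$(\varepsilon,\delta)$-PAC learner using $N$ samples* if, for every target and distribution, with probability at least $1-\delta$ it halts within $N$ samples and returns a hypothesis of error at most $\varepsilon$.

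Logarithms are natural, and $\lesssim$ hides universal constants. Inside asymptotic bounds, $\log x$ stands for $\max(1,\log x)$.

We use four standard facts. In the first two, a class of VC dimension at most $d$ contains the target, and we are given $t$ independent samples.

**(F1)** [BEHW89] With probability $1-\gamma$, every consistent concept has error $\lesssim\frac1t(d\log\frac td+\log\frac1\gamma)$.

**(F2)** [Han16] A deterministic algorithm returns a majority vote of concepts in the class that, with probability $1-\gamma$, has error $\lesssim\frac1t(d+\log\frac1\gamma)$.

**(F3)** If $f$ is a weighted majority vote of hypotheses $f_i$, then $\mathcal D(E(f)\cap Y)\le2\max_i\mathcal D(E(f_i)\cap Y)$ for every set $Y$.

**(F4)** (Ville's inequality.) Let $\xi_i$ be an adapted sequence with $\mathbb E[e^{\xi_i}\mid\text{past}]\le e^{c_i}$, where $c_i$ is determined by the past. With probability at least $1-e^{-\ell}$, we have $\sum_{i\le t}\xi_i\le\sum_{i\le t}c_i+\ell$ for all $t$.

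## 3 Proof overview

The learner keeps an *incumbent* $h$, of unknown error $p$. It also runs a *challenger*, which votes over the version space and makes $O(L)$ mistakes in total. We want to reduce $p$ by a constant factor within $O(d/p)$ samples, and to charge all mistakes to those of the challenger.

**Building a clock.** The learner cannot count correct predictions, so it measures time by making errors on purpose. It splits the domain at a median of the incumbent's errors. It then uses the challenger on one side and the incumbent on the other. The incumbent's errors arrive at rate about $p/2$ and serve as the ticks of a clock.

**Improving the incumbent.** If the challenger errs much less often than the clock ticks, a vote of recent challengers is better than $h$. Otherwise, the challenger's mistakes pay for a trial twice as long.

Once a trial contains $\Theta(d)$ errors of $h$, the version space is accurate on $E(h)$, and hence so is the vote. The vote may still be poor elsewhere. But then the challenger must have made many mistakes, and these pay for enough samples to correct it.

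**Bounding the number of samples.** A trial of $n$ ticks takes about $n/p$ samples. Typically, either $n$ doubles, or $n$ halves and $p$ falls by a factor of four. In both cases $n/p$ doubles, so the total time is a geometric sum. LongSurvivor halts once $p$ is about $\frac1k\log\frac d\lambda$, which gives about $kd/\log\frac d\lambda$ samples.

## 4 Analysis

We begin with the challenger.

**Lemma 4.1.** *Each nonempty $V\subseteq\mathcal H$ can be assigned a weighted majority vote $g_V$ of members of $V$ so that the following holds. Start from $V=\mathcal H$, and repeatedly restrict $V$ to the concepts agreeing with an example $(x,h^*(x))$. Then at most $7L$ of these examples are misclassified by the current $g_V$.*

*Proof.* Call a finitely supported nonnegative measure $\mu$ on $V$ *feasible* if $\mu(W)\le4^{\mathrm{Ldim}(W)}$ for all nonempty $W\subseteq V$. Let $\Phi(V)$ be the supremum of $\mu(V)$ over feasible $\mu$. Then $1\le\Phi(V)\le4^L$. Feasibility is preserved by restriction to a subclass and by extension by zero, so $\Phi$ is monotone. Let $g_V$ be the majority vote under a feasible $\mu$ with $\mu(V)\ge0.9\,\Phi(V)$.

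Suppose the label of $x$ splits $V$ into nonempty parts $V_0,V_1$, with feasible measures $\mu_0,\mu_1$. For each nonempty $W\subseteq V$, one of $W\cap V_0$ and $W\cap V_1$ is empty or has smaller Littlestone dimension than $W$. Hence $\frac45(\mu_0+\mu_1)$ is feasible on $V$, and
$$\Phi(V_0)+\Phi(V_1)\le1.25\,\Phi(V).$$
If $g_V(x)=y$, then $\Phi(V_y)\ge\mu(V_y)\ge0.45\,\Phi(V)$. So $\Phi(V_{1-y})\le0.8\,\Phi(V)$. Such a decrease can happen at most $L\log4/\log1.25\le7L$ times. □

Let $C$ be a sufficiently large even constant, and let $B$ be the least power of two that is at least $32d$. While the learner works on a side $X_a$, a *tick* is a mistake outside $X_a$. Ticks never change $V$.

---

**Algorithm 1** The learner of Theorem 1.1

Set $V\leftarrow\mathcal H$, $h\leftarrow g_V$ and $s\leftarrow1$. Repeat the following *round of size $s$*, where $n=Cs$.

1. Predict with $h$ until $n$ mistakes occur, restricting $V$ after each. Let $\theta$ be the $(n/2)$th smallest of these points. Put $X_1=\{x<\theta\}$ and $X_2=\{x>\theta\}$.
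2. Set $m\leftarrow0$. For $a=1,2$:
   - Predict with the current $g_V$ on $X_a$ and with $h$ elsewhere, until $4n$ ticks occur.
   - After each mistake in $X_a$, restrict $V$ and increment $m$. If $s<B$ and $m>s$, *abandon* the round: double $s$ and start the next round.
   - Let $v_a$ be the majority vote of the challengers $g_V$ in use at the first $n$ ticks.
3. If $s<B$, put $h_a=v_a$ for $a=1,2$. If $s=B$, then for $a=1,2$:
   - Predict with $v_a$ on $X_a$ and with $h$ elsewhere, until there are $n$ ticks or $m+s$ mistakes in $X_a$.
   - Apply (F2), with class $V$, to these mistakes in $X_a$ to get $f_a$. Put $h_a=\mathrm{Maj}(h,v_a,f_a)$.
4. Let the new $h$ equal $h_a$ on $X_a$ and the observed label at $\theta$. Set $s\leftarrow\max(1,s/2)$.

---

This learner is deterministic, and its state changes only at mistakes.

**Lemma 4.2.** *Algorithm 1 has mistake bound $O(L)$.*

*Proof.* A round makes $O(s+m)$ mistakes. By Lemma 4.1, the values of $m$ sum to at most $7L$. It remains to sum the sizes.

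An abandoned round has $s<m$. The unabandoned rounds that follow it have sizes $2s,s,s/2,\dots$, and those greater than 1 sum to at most $4s$. So the rounds of size greater than 1 have total size $O(L)$.

Now consider a finished round of size 1. If $m\ge1$, it contains a mistake counted by Lemma 4.1. If $m=0$, then $V$ is unchanged during Step 2, so the new incumbent is exactly $g_V$. The first mistake of the next round, if there is one, is then counted by Lemma 4.1. Hence there are $O(L)$ rounds of size 1. □

Now run the learner forever on independent samples. Consider a round whose incumbent has error $p>0$. Its tick rates are
$$\rho_a:=\mathcal D(E(h)\setminus X_a),\qquad\rho:=\min(\rho_1,\rho_2)\le p.$$
These are positive, since $\theta\in E(h)\setminus X_a$. So the round ends almost surely.

Let $s'$ and $p'$ be the size and incumbent error of the next round. We say the round *succeeds* if
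$$\rho\ge p/3\qquad\text{and}\qquad s'/p'\ge2s/p,$$
where $s'/0=\infty$. Otherwise it *fails*.

**Lemma 4.3.** *Conditioned on the history before a round with $p>0$,*
$$\mathbb E\Big[\frac p\rho\,\mathbf 1[\text{the round fails}]\Big]\le\frac{e^{-s}}8.$$

*Proof.* Call an event *likely* if it has probability at least $1-e^{-20s}$, conditioned on the history before the step in which it arises. Since $n=Cs$ and $C$ is large, probability $1-e^{-\Omega(n)}$ is enough. We show that fewer than 20 likely events together imply success. Hidden constants in this proof do not depend on $C$.

**The clock.** The mistakes in Step 1 are independent draws from $\mathcal D$ conditioned on $E(h)$. If $\rho_a\le\eta p$, then at least half of them lie in a fixed tail of conditional mass at most $\eta$. By Hoeffding's inequality, $\rho_a\ge p/3$ is likely.

A union bound also gives $\Pr[\rho\le\eta p]\le2(4\eta)^{n/2}$. For $n\ge8$ this implies
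$$\mathbb E[(p/\rho)^2]\le64+\int_{64}^\infty2(16/t)^{2}\,dt=72.\tag{4.1}$$

**The vote.** Let $q_a=\mathcal D(E(v_a)\cap X_a)$. We claim that, on four likely events for each $a$, a round that is not abandoned has
$$q_a\lesssim\rho_a\,\frac{m+s}n.\tag{4.2}$$

For the analysis, give the samples Poisson arrival times of rate $1/\rho_a$, starting when Step 2 turns to side $a$. The ticks then form a Poisson process of rate 1, independent of the arrivals in $X_a$. The challenger evolves as a function of the arrivals in $X_a$ alone. Extend this evolution to all times, ignoring the stopping conditions.

Let $m(t)$ count the challenger's mistakes in $X_a$ up to time $t$. Let $r(t)$ be the mass of its errors in $X_a$ at time $t$, divided by $\rho_a$. Since $r(t)$ is the intensity of $m(t)$, the process $\exp\big((1-\frac1e)\int_0^tr-m(t)\big)$ is a martingale with mean 1. So it is likely that
$$\int_0^{2n}r(t)\,dt\le2\,(m(2n)+20s).$$

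Put $r^*=32(m(2n)+20s)/n$. On this event, the set $\{t\le2n:r(t)>r^*\}$ has length at most $n/16$. The set is independent of the ticks, so it likely contains at most $n/4$ of them. It is also likely that the $n$th tick comes before time $2n$, and likely that the $4n$th comes after it. The last event gives $m(2n)\le m$.

On these events, all but $n/4$ of the $n$ voters have error mass at most $\rho_ar^*$ in $X_a$. Wherever $v_a$ errs, at least $n/4$ of these accurate voters err. Hence $q_a\le4\rho_ar^*$, which proves (4.2).

**Rounds with $s<B$.** An abandoned round has $s'=2s$ and $p'=p$. Otherwise $m\le s$, so (4.2) gives $p'=q_1+q_2\lesssim p/C$. Then $p'\le p/4$ and $s'\ge s/2$. In both cases $s'/p'\ge2s/p$.

**Rounds with $s=B$.** Here $s\ge d$. By (F1), it is likely that after Step 1 every $f\in V$ has $\mathcal D(E(f)\cap E(h))\le p/100$. The hypothesis $f_a$ is a vote of such concepts, and $v_a$ is a vote of such votes. So (F3) gives
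$$\mathcal D(E(f_a)\cap E(h))\le\frac p{50},\qquad\mathcal D(E(v_a)\cap E(h))\le\frac p{25}.\tag{4.3}$$

We claim that, on three more likely events for each $a$,
$$\mathcal D(E(f_a)\cap E(v_a)\cap X_a)\le\frac p{24}.\tag{4.4}$$
This is immediate if $q_a\le p/24$, so assume otherwise. Use Poisson arrival times again in Step 3. Ticks arrive at rate 1, and mistakes in $X_a$ arrive at rate $q_a/\rho_a\ge1/24$. By time $n/2$, there are likely fewer than $n$ ticks, and likely at least $nq_a/(4\rho_a)$ arrivals in $E(v_a)\cap X_a$. The number $t$ of mistakes collected in $X_a$ therefore satisfies
$$t\ge\min\Big(m+s,\ \frac{nq_a}{4\rho_a}\Big)\gtrsim\frac{nq_a}{\rho_a},$$
where the last step uses (4.2).

Conditioned on $t$, these mistakes are independent draws from $\mathcal D$ conditioned on $E(v_a)\cap X_a$. The class $V$ is fixed throughout Step 3. By (F2), the left side of (4.4) is likely $\lesssim q_as/t\lesssim p/C$, which proves the claim.

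The vote $h_a$ errs only where two of its three voters do. By (4.3) and (4.4), its error mass in $X_a$ is at most $p/8$. So again $p'\le p/4$ and $s'/p'\ge2s/p$.

Altogether, the round fails with probability at most $20e^{-20s}$. By Cauchy–Schwarz and (4.1), the expectation in the lemma is at most $\sqrt{1440}\,e^{-10s}\le e^{-s}/8$. □

We can now bound the time until LongSurvivor halts.

**Lemma 4.4.** *Let $e^{-d}\le\delta\le\frac12$ and $k\ge c_0\log\frac d\delta$, for a large constant $c_0$. With probability at least $1-\frac{3\delta}4$, LongSurvivor applied to Algorithm 1 halts within $O(kd/\log\frac d\lambda)$ samples.*

*Proof.* Define
$$\ell:=\log\frac4\delta,\qquad u:=1+\frac14\log\frac B\ell,\qquad Q:=\lceil\ell e^{2u}\rceil=\lceil e^2\sqrt{B\ell}\rceil.$$
Our assumptions give $\ell\le B/8$, $Q\le3B$ and $u\le k/2$. Since $\sqrt{B/\ell}\ge u$, we also have $\ell,Q\lesssim B/u$. Finally, $B/u\lesssim d/\log\frac d\lambda$, so it suffices to prove a bound of $O(kB/u)$.

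Call a round *good* if its incumbent has error $p\le u/k$, and *bad* otherwise.

**Good rounds.** In Step 1 of a good round, each wait for a mistake halts LongSurvivor with probability at least $(1-u/k)^k\ge e^{-2u}$. So, with probability at least $1-e^{-\ell}$,
$$\text{at most }Q\text{ such waits begin before LongSurvivor halts.}\tag{4.5}$$

**Bad rounds.** For a bad round $i$ of the unstopped learner, define
$$w_i:=\frac s{kp},\qquad Z_i:=s\cdot\min\Big(1,\frac1{k\rho}\Big)\cdot\mathbf 1[\text{round }i\text{ fails}].$$
Then $w_i\le s/u$, and a failed round has $Z_i\ge w_i$. Since $0\le Z_i\le s$, Lemma 4.3 gives
$$\mathbb E[e^{Z_i}\mid\text{past}]\le1+e^s\,\mathbb E[Z_i\mid\text{past}]\le e^{w_i/8}.$$
Let $W$ and $Z$ be the sums of $w_i$ and $Z_i$ over the bad rounds that begin before LongSurvivor halts. By (F4), with probability at least $1-e^{-\ell}$,
$$Z\le W/8+\ell.\tag{4.6}$$

Assume (4.5) and (4.6). Cut this sequence of bad rounds after each failure and wherever a good round intervenes. Within a piece, $w_i$ at least doubles at each step. So the piece's total is at most twice the weight $w_i$ of its last round. That round is of one of three kinds:

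- It failed, and then $w_i\le Z_i$.
- It is the last bad round of all, and then $w_i\le B/u$.
- It is followed by a good round that finishes before LongSurvivor halts. Then $w_i\le s\le2s'$, where $s'$ is that round's size. By (4.5), these sizes sum to at most $Q/C$.

Hence $W\le2Z+2B/u+4Q/C$. Combining this with (4.6), for $C\ge24$ we get
$$Z\le\frac43\Big(\frac B{4u}+\frac Q{2C}+\ell\Big)<B,\qquad W+Z\lesssim\frac Bu.\tag{4.7}$$

Call a round *stalled* if it has size $B$ and $\rho<\frac1{3k}$. No stalled round reaches Step 2 before LongSurvivor halts. Such a round cannot be good, because $CB>Q$. It cannot be bad and successful, because then $\rho\ge p/3>\frac1{3k}$. And it cannot be bad and failed, because then $Z_i=B$, contrary to (4.7).

**Counting samples.** Divide the run into *waits*. In Steps 2 and 3 of a round of size $B$, a wait lasts until the next tick or the end of the work on that side. Elsewhere, it lasts until the next mistake, and so has length at most $k$. Every wait also ends if LongSurvivor halts. A round has at most $n$ waits in Step 1 and at most $10n$ afterwards.

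Give a wait the *price* $\min(1,\frac1{k\sigma})$, where $\sigma=p$ in Step 1 and $\sigma=\rho$ afterwards. The price is known when the wait begins. The wait's length $\tau$ is dominated by a geometric variable with success probability $\sigma$. If $k\sigma\ge\frac13$, then
$$\mathbb E[e^{\tau/(6k)}\mid\text{past}]\le\Big(1-\frac1{6k\sigma}\Big)^{-1}\le e^{1/(3k\sigma)}\le e^{\text{price}}.$$
If $k\sigma<\frac13$, the price is 1, and the same bound follows from $\tau\le k$. The only exception is after Step 1 of a stalled round.

Apply (F4) to the waits that precede the first such exception. With probability at least $1-e^{-\ell}$, their total length is at most $6k(\text{total price}+\ell)$.

Under (4.5) and (4.6) there is no exception. The good rounds have total price at most $11Q$. A bad round has price at most $11Cs\min(1,\frac1{k\rho})\le11C(3w_i+Z_i)$. By (4.7), the number of samples is $O(kB/u)$. The three events we used hold together with probability at least $1-3e^{-\ell}=1-\frac{3\delta}4$. □

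The usual correctness proof takes a union bound over all $O(L)$ hypotheses. To make the patience independent of $L$, we use the time bound instead.

*Proof of Theorem 1.1.* The mistake bound is Lemma 4.2. Let $k=\lceil\frac{c_0}\varepsilon\log\frac d\delta\rceil$, and let $N=O(F(d))$ be the bound from Lemma 4.4.

Consider the tests of hypotheses that begin within the first $N$ samples. Their total length is at most $N+k$. A test of a hypothesis with error $q>\varepsilon$ accepts it with probability $(1-q)^k$, and has expected length $(1-(1-q)^k)/q$. The ratio of these two quantities is at most
$$\frac q{e^{qk}-1}\le\frac{e^{-qk/2}}k\le\frac{e^{-\varepsilon k/2}}k.$$
Summing over the tests, the probability of returning an inaccurate hypothesis within $N$ samples is at most $(N/k+1)e^{-\varepsilon k/2}\lesssim d\,e^{-\varepsilon k/2}$. This is at most $\delta/4$ for large $c_0$. A union bound with Lemma 4.4 finishes the proof. □

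## 5 Lower bounds

We first show that no learner improves on $F(d)$.

*Proof of Theorem 1.2.* Suppose LongSurvivor with patience $k$ is an $(\varepsilon,\delta)$-PAC learner using $N$ samples. Let $x_0,\dots,x_{d-1}$ be shattered.

**The patience must be large.** We claim that
$$k\ge\frac\lambda{5\varepsilon}\qquad\text{and}\qquad k\ge17\log\Big(6+\frac d\lambda\Big).\tag{5.1}$$
This is immediate if $k\ge\frac1\varepsilon\log\frac d\delta$ and $\varepsilon\le\frac1{50}$.

Suppose instead that $\varepsilon\le\frac1{50M}$. Put mass $2\varepsilon$ on $x_1$ and the rest on $x_0$, and fix the label of $x_0$. If the first $M+k$ samples are all $x_0$, then LongSurvivor halts with a fixed hypothesis. For one of the two labels of $x_1$, this hypothesis has error at least $2\varepsilon$. Hence $\delta\ge(1-2\varepsilon)^{M+k}\ge e^{-4\varepsilon(M+k)}$, and
$$k\ge\frac\lambda{4\varepsilon}-M\ge\frac\lambda{5\varepsilon}\ge10\lambda d.$$
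This gives (5.1).

Now divide the samples into blocks of length $b=\lfloor k/2\rfloor$. Any $k$ consecutive samples contain a whole block. Also, LongSurvivor always uses at least $k$ samples. So if, with probability greater than $\delta$, each of the first $J$ blocks contains a mistake, then
$$N\gtrsim k(J+1).\tag{5.2}$$
By averaging, we may choose the target and the distribution at random.

**The VC term.** Let $u=8\log(6+d/\lambda)$, so that $u\le b$, and let $J=\lfloor\frac{d-1}{4u}\rfloor$. Label the shattered set uniformly at random. Each sample is *light* with probability $u/b$, and is then uniform on $x_1,\dots,x_{d-1}$. Otherwise it is $x_0$.

By the Chernoff bound, a block has between $u/2$ and $2u$ light samples with probability at least $1-2e^{-u/8}$. Condition on positions of the light samples for which this holds in all $J$ blocks. These blocks then contain at most $(d-1)/2$ light samples. Given the past, each one is a new point with probability at least $\frac12$, and so is a mistake with probability at least $\frac14$.

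Since $(3/4)^{u/2}\le e^{-u/8}$, all $J$ blocks contain mistakes with overall probability at least
$$(1-3e^{-u/8})^J\ge\exp(-6J\lambda/d)>\delta.$$
By (5.1) and (5.2), $N\gtrsim\frac\lambda\varepsilon\cdot d/\log\frac d\lambda$. We also have $N\ge\frac{d-1}{32\varepsilon}$, which holds for every PAC algorithm when $\varepsilon\le\frac18$ and $\delta\le\frac1{100}$ [EHKV89]. Because $\log\frac d\delta\le\log\frac d\lambda+2\lambda$, these two bounds give $N\gtrsim F(d)$.

**The Littlestone term.** Let $J$ be the largest integer in $[0,L-1]$ with $(2eJ)^J<1/\delta$, where $J=0$ always qualifies. Then $J+1\gtrsim\min(L,\lambda/\log\lambda)$. If $J=0$, then (5.2) holds trivially.

Otherwise, follow a uniformly random branch of a shattered Littlestone tree, and take a target consistent with it. Let $y_0,\dots,y_J$ be its first points, which are distinct. Give mass $\frac1{Jb}$ to each of $y_1,\dots,y_J$, and give the rest to $y_0$.

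Block $j$ consists of one copy of $y_j$ and $b-1$ copies of $y_0$ with probability $\frac1J(1-\frac1b)^{b-1}\ge\frac1{eJ}$. This probability does not depend on the branch. Conditioned on this pattern in all $J$ blocks, the label of each $y_j$ is a fair coin given what the learner has seen. So all the blocks contain mistakes with probability at least $(2eJ)^{-J}>\delta$. Now (5.1) and (5.2) give the second term. □

We next construct a class on which a nearly optimal mistake bound forces slow learning.

*Proof of Theorem 1.3.* **The class.** There is one concept for each string in $\{1,2,3\}^L$. We say it is *under* $v$ if its string begins with $v$. For each string $v$ of length less than $L$, the domain has two points:

- $a_v$, labeled 1 exactly by the concepts under $v1$;
- $b_v$, labeled 1 exactly by the concepts under $v1$ or $v2$.

There is also a point $z_0$, labeled 0 by every concept. For any two points, the sets of concepts labeling them 1 are nested or disjoint. So the VC dimension is 1.

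Call a hypothesis *standard at $v$* if, on every point where all concepts under $v1$ and $v2$ agree, it predicts their common label.

Suppose the target is known to be under $v$. Use the standard hypothesis that predicts 0 on all the other points. A mistake on a point of agreement shows that the target is under $v3$. Any other mistake is on a point whose positive concepts all lie under a single child of $v$. Each mistake thus reveals the next symbol, so the Littlestone dimension is at most $L$. The points $a_v$ with $v\in\{1,2\}^{<L}$ show that it equals $L$.

**An adversarial run.** The adversary keeps a node $v$, initially the root, and a list of labeled points, initially $(z_0,0)$. Each new point it presents is appended to the list. Whenever the learner misclassifies a listed point, the adversary first presents the earliest such point. We call this a *repeat*. Apart from repeats, it acts as follows until $v$ has length $L$:

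- If the hypothesis is standard at $v$, it presents $(b_v,0)$ and moves to $v3$. This is a *standard move*.
- Otherwise, it presents a point witnessing that the hypothesis is not standard, with the common label. It then presents $a_v$ with the label opposite to the current prediction, and moves to $v1$ or $v2$ accordingly.

Every presented example is a mistake. After each move, the list is consistent with every concept under the new node. Let $h^*$ be the concept at the final node.

The number of mistakes is $L$ plus the number of repeats and nonstandard moves. So there are at most $r$ of those. Hence there is an uninterrupted stretch of
$$J\ge\frac{L-r}{r+1}\ge\frac L{2(r+1)}$$
standard moves, at nodes $v,v3,\dots,v3^{J-1}$. Let $z_0,\dots,z_t$ be the list just before this stretch, so $t\le2L$.

The hypothesis that is standard at $v3^j$ is correct on every $z_i$. Among the points $b_{v3^i}$ with $0\le i<J$, it errs only on $b_{v3^j}$.

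**The distribution.** Let $\eta=\frac1{48L}$. Give mass $\eta^i$ to $z_i$ for $1\le i\le t$, mass $2\varepsilon$ to each point $b_{v3^j}$ of the stretch, and the rest to $z_0$. Our bound on $\varepsilon$ gives $2\varepsilon J\le\eta^{t+1}$. So the points after $z_i$, including those of the stretch, have total mass at most $3\eta^{i+1}$. In particular, $z_0$ has mass at least $\frac12$.

Before the stretch, the adversary always presents the misclassified $z_i$ of least index. The next random mistake differs from this choice with probability at most $6\eta$. There are at most $2L$ such steps. So with probability at least $\frac34$, the random run follows the adversarial run up to the stretch. Each hypothesis along the way misclassifies some $z_i$, and so has error greater than $\varepsilon$.

During the stretch, each hypothesis misclassifies exactly one point of the support and has error $2\varepsilon$. The two runs therefore continue to agree. In $J/(8\varepsilon)$ samples, the expected number of moves made in the stretch is at most $J/4$. By Markov's inequality, the stretch is completed with probability at most $\frac14$. A union bound proves the theorem.

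When $r=0$, the stretch is the whole run and $t=0$. Then we need only $2\varepsilon L\le1$. □

## 6 Conclusion

For small $\varepsilon$ and $e^{-d}\le\delta\le\frac1{100}$, the formula of [GP23] describes LongSurvivor at both extremes. It is evaluated at the mistake bound for the worst learner, and at the VC dimension for the best. Reaching the second extreme costs a constant factor in the mistake bound, and that factor cannot be $1+o(1)$.

Two gaps remain. We have not determined the full trade-off between extra mistakes and samples. For $\delta<e^{-d}$, our upper and lower bounds can differ by a factor of $\log\log\frac1\delta$.
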